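# The Limit Shape of a Convex Decreasing Algorithm: Randomized Ratio Consensus on Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio consensus confines the agents' vectors to a nested sequence of polytopes, and an agent that learns the extreme points of one of them can decide when to stop. We ask what these polytopes look like. We answer this for randomized ratio consensus in a fixed dimension $d$, on the complete graph and on dense quasirandom digraphs with $n$ nodes. Start from any affinely spanning data, and observe the hull at any prescribed time after $C\log n$ updates per node. After an affine normalization, the hull converges in law, as $n\to\infty$, to the convex hull of a Poisson process with intensity proportional to $|z|^{-d-3}$. Its combinatorial type converges as well. The number of extreme points therefore has a universal limit law, whose mean in the plane is $45\pi^2/64\approx6.94$. For bounded standardized data we find, to first order, the exact time at which this limit sets in. On the complete graph it follows that a typical message of the peer to peer convex hull algorithm, run by gossip, has size bounded in probability.

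## I. Introduction

Melbourne, Saraswat, Khatana, Patel and Salapaka [1] showed that ratio consensus [2] is *convex decreasing*: the convex hull of the agents' states never grows. They turned this into a stopping rule, in which agents exchange lists of extreme points until all of them know the hull. They also noted that all $n$ states can be extreme, for instance when they lie on a sphere. This was one of their reasons for passing to a coarser test based on balls.

A stopping rule, however, is applied to the output of the consensus iteration, and this is far from an arbitrary set of points. What shape does the iteration give to the hull, and how many extreme points does it leave?

Deterministic averaging need not simplify the hull. If every agent moves halfway to the mean, the hull is only rescaled, and repeated averaging on a cycle typically places all the agents near an ellipse [3]. We show that the randomized, one-way form of ratio consensus [4] behaves differently on dense networks. A few agents end up at $n^{1/3}$ times the typical distance from consensus, and they alone span the hull.

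Earlier work on randomized averaging has mostly concerned its speed, see [2], [5], [6]. Closer to our question is the kinetic theory of inelastic gases. There the infinite-population equation for scalar pairwise averaging has a self-similar density proportional to $(1+z^2)^{-2}$, so the tail exponent $3$ is known for that equation [7], [8]. It is also known that *independent* isotropic samples with power tails have hulls with few vertices and Poisson limits [9]–[11]. These results do not determine the hull in a finite network. At the relevant times each state has been influenced by almost all the others, the extreme states come in nearly collinear clusters, and each state is divided by a random weight that can be very small. We know of no earlier limit theorem for this hull.

Our proofs borrow three ideas: the Fourier contraction used in [8], the renewal approach to power tails of [12], [13], and the treatment of extremes as tops of independent clusters, familiar from branching Brownian motion [14].

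*Statement of contribution.* Throughout, $d$ is fixed, $n\to\infty$, the data affinely span $\mathbb R^d$, and the network is dense and quasirandom in the sense of Assumption 1.

1. For all such data and all prescribed times $t_n\ge C_0\log n$, the normalized hull and its combinatorial type converge in law to those of a Poisson polytope (Theorem V.1). The limit law of the number of extreme points depends on $d$ alone.
2. For bounded standardized data, this convergence has a sharp threshold in time (Theorem V.2). When agents push half of their mass, the threshold is $\frac{4}{3(1-\log2)}\log n\approx4.35\log n$.
3. At the times when the hull converges, the number of extreme points of a uniformly random set of agents is bounded in probability, whatever the size of the set. On the complete graph this bounds a typical message of the hull algorithm of [1], run by gossip (Section VI).

Section II describes the model. Section III treats typical nodes, and Section IV counts the nodes that are far from consensus. Section V proves the limit theorems, Section VI applies them to the hull algorithm, and Section VII concludes.

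## II. Definitions, and Problem Statement

### A. Definitions and Notations

Fix $d\ge2$. We write $co(U)$ for the convex hull of $U$, $\mathscr E(U)$ for the extreme points of that hull, and $\mu(f)=\int f\,d\mu$. Vectors carry the Euclidean norm and matrices the operator norm. Constants $C$ may depend on fixed model parameters and test functions. They never depend on $n$, on time, or on the variables $R,A,S$ used below.

**Definition 1** (Configuration). Let $\mathcal N$ be the space of point measures on $\mathbb R^d\setminus\{0\}$ with finitely many atoms outside each neighborhood of $0$. Convergence is tested on bounded continuous functions that vanish near $0$. For $\Xi\in\mathcal N$, let $co(\Xi)$ be the hull of its atoms together with $0$.

The map $\Xi\mapsto co(\Xi)$ is continuous for the Hausdorff metric.

**Definition 2** (Nondegenerate Configuration). A configuration $\Xi$ is nondegenerate if $0$ is interior to $co(\Xi)$ and no supporting hyperplane carries more than $d$ atoms, counted with multiplicity.

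In this case $co(\Xi)$ is a simplicial polytope, and all atoms other than its vertices are interior. Small perturbations preserve this structure. Hence nondegeneracy is an open condition, and the combinatorial type is locally constant where it holds.

**Definition 3** (Poisson Polytope). $\mathcal P_d$ is the hull of a Poisson process with intensity $|z|^{-d-3}dz$.

This process is almost surely nondegenerate. By [11, Corollary 2.13] with $\gamma=3$, the mean number of facets of $\mathcal P_d$ is
$$
\frac2d\,3^{d-1}\pi^{\frac{d-1}2}\,\frac{\Gamma(\frac{3d+1}2)}{\Gamma(\frac{3d}2)}\Big(\frac{\sqrt\pi}2\Big)^d. \tag{1}
$$

We use the Burkholder–Davis–Gundy inequality [15] in the following form. If $M$ is a compensated jump process started at $0$ and $k\ge1$, then
$$
\mathbb E\sup|M|^k\le C_k\,\mathbb E\Big(\sum|\Delta M|^2\Big)^{k/2}. \tag{2}
$$
For $k\le2$ the right side is at most $C_k\mathbb E\sum|\Delta M|^k$.

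### B. Randomized Ratio Consensus Framework

Fix $w\in(0,1)$, and put $v=1-w$ and $c=vw\le\frac14$. Node $i$ holds a numerator $x_i\in\mathbb R^d$, a weight $y_i>0$ with $y_i(0)=1$, and the ratio $r_i=x_i/y_i$. Each ordered pair $(i,j)$ has an independent Poisson clock of rate $q_{ij}$. When it rings, $i$ *pushes* to $j$:
$$
(x_i,y_i)\to v(x_i,y_i),\qquad (x_j,y_j)\to(x_j,y_j)+w(x_i,y_i).
$$
A push fixes $r_i$ and moves $r_j$ toward $r_i$, so the algorithm is convex decreasing.

**Assumption 1.** The matrices $\mathbf Q=[q_{ij}]$ are row stochastic with zero diagonal. For constants $K\ge1$ and $\delta\in(0,\frac12]$,
$$
q_{ij}\le \frac Kn,\qquad \Big\|\mathbf Q-\frac1n\mathbf 1\mathbf 1^T\Big\|\le Kn^{-\delta},\qquad \max_j\Big|\sum_iq_{ij}-1\Big|\to0 .
$$

Each node thus pushes at rate one. Examples are pushing to a uniform out-neighbor in the complete graph, in a Paley tournament, or (almost surely) in Erdős–Rényi digraphs of fixed edge probability.

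**Assumption 2.** The initial vectors $x_i(0)$ affinely span $\mathbb R^d$.

Let $\bar r$ be their average. The vectors $x_i-y_i\bar r$ obey the same updates as the $x_i$, so we take $\bar r=0$. A *state* then has $\sum x_i=0$, $\sum y_i=n$, all $y_i>0$, and numerators that span $\mathbb R^d$. Pushes are invertible and preserve these properties.

**Definition 4** (Normalized Hull). Let $\mathbf L(t)$ be the lower triangular Cholesky factor of $\frac1n\sum_ix_i(t)x_i(t)^T$. Set
$$
\mathcal K_n(t)=n^{-1/3}\,\mathbf L(t)^{-1}co\{r_1(t),\dots,r_n(t)\}.
$$

Our problem is to find the limit of $\mathcal K_n(t)$. It is governed by
$$
\lambda(p)=1-v^p-w^p,\qquad \eta(p)=\lambda(p)-pc .
$$
The function $\eta$ is strictly concave, and **$\eta(2)=\eta(3)=0$ for every $w$**. This is the source of the exponent $3$. Put
$$
\eta_0=\eta(5/2)>0,\qquad \chi=-\eta'(3)=c+v^3\log v+w^3\log w\in(0,c),\qquad \alpha_*=\frac1{3\chi}>\frac43 .
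$$

## III. Behavior of Typical Nodes

Define
$$
\Lambda=\max_i x_i^T\Big(\sum_jx_jx_j^T\Big)^{-1}x_i,\qquad V=\frac1n\sum_iy_i^2 .
$$
The drift of $V$ is at most $-2cV+2K$. Hence, from any state,
$$
\mathbb EV(s)\le V(0)+K/c,\qquad \mathbb P\Big(\sup_{u\le s}V(u)>A\Big)\le\frac{V(0)+2Ks}A . \tag{3}
$$
The first lemma shows that no node dominates the covariance for long.

**Lemma III.1.** *For each $\varepsilon\in(0,1)$ there are $h,p_0>0$ such that, for all large $n$ and from every state, $\mathbb P(\Lambda(h)\le\varepsilon)\ge p_0$.*

*Proof.* After a linear change of variables, $\sum x_ix_i^T=\mathbf I$. Let $a=v^2+w^2$, and choose $k$ with $b:=\max(v,w)^{2k}\le\varepsilon a^k/16$. Call a node *big* if $|x_i|^2>b$ and *tiny* if $|x_i|^2\le4Kd/n$. There are at most $d/b$ big nodes, and each row of $\mathbf Q$ has mass at least $3/4$ on tiny nodes.

A *script* consists of $k$ rounds. Initially the big nodes are active. In each round the active nodes push, in a fixed order, to distinct new tiny nodes, which are active from the next round on. A script has a bounded number $N$ of pushes and involves a set $I$ of bounded size.

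The probability that the rings in $[0,h]$ touching $I$ are exactly those of the script is at least
$$
e^{-(1+K)|I|h}\,\frac{h^N}{N!}\prod q_{ij}.
$$
These events are disjoint for different scripts, and the products sum to at least $2^{-N}$. So, for fixed $h$, some script occurs with probability bounded below.

Condition on a script. Let $x'$ be the result of running only that script, after setting the tiny numerators in $I$ to zero. Then
$$
\max_i|x_i'|^2\le b,\qquad \sum_ix_i'x_i'^T\succeq a^k(1-O(1/n))\mathbf I .
$$
On $I$ we have $x_i(h)-x_i'=O(n^{-1/2})$. Outside $I$, the sum $e=\sum_{i\notin I}|x_i-x_i(0)|^2$ has drift at most $C(e+d)$, so $\mathbb Ee(h)\le Ch$ for $h\le1$. For small $h$, therefore, $\sum_i|x_i(h)-x_i'|^2\le b$ with probability at least $1/2$.

In that case all $|x_i(h)|\le2\sqrt b$, and the matrix of numerators has least singular value at least $a^{k/2}/2$. Thus $\Lambda(h)\le16b/a^k\le\varepsilon$. ∎

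**Definition 5** (Prepared States). A deterministic sequence of states, indexed by $n$, is *prepared* if $\Lambda\to0$ and $V\le\log^2n$. It is *bounded* if moreover all $y_i=1$ and $n\Lambda=O(1)$. Put $\ell=0$ in the bounded case and $\ell=(2/\eta_0)\log n$ otherwise.

From here through Proposition V.1, the process starts from prepared states and runs up to a time $t=O(\log n)$. All times $s$ are at most $t$. Define
$$
z_i(s)=e^{cs}\mathbf L(0)^{-1}x_i(s),\qquad \mathbf G=\frac1n\sum_iz_iz_i^T,\qquad m_p=\frac1n\sum_i|z_i|^p .
$$
For a function $f$ of $a=(z,y)$, set
$$
\mathcal Af(a)=f(va)+f(wa)-f(a)+cz\cdot\nabla_zf(a),\qquad Jf(a,b)=f(b+wa)-f(b)-f(wa).
$$
Write $a_i=(z_i,y_i)$ and $\langle g\rangle=\frac1n\sum_{i,j}q_{ij}g(a_i,a_j)$. Then
$$
\frac1n\sum_if(a_i)\quad\text{has drift}\quad\frac1n\sum_i\mathcal Af(a_i)+\langle Jf\rangle. \tag{4}
$$
For $g\ge0$, the average $\langle g\rangle$ is at most $K$ times the uniform average over pairs. For $f=|z|^p$ with $p\ge2$, we have $|Jf(z,z')|\le C(|z|^{p-1}|z'|+|z||z'|^{p-1})$. So
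$$
m_p\ \text{ has drift at most }\ -\eta(p)m_p+Cm_{p-1}m_1. \tag{5}
$$

**Lemma III.2.** *Let $\sigma_1$ be the first time that $\|\mathbf G-\mathbf I\|\ge1/2$. Then $\sup_{s\le t}\|\mathbf G(s)-\mathbf I\|\to0$ in probability, and $\mathbb E[m_{5/2}(s);s<\sigma_1]\le C$ for $s\ge\ell$.*

*Proof.* Before $\sigma_1$ the product $m_{3/2}m_1$ is bounded. By (5),
$$
\mathbb E[m_{5/2}(s);s<\sigma_1]\le d\,(n\Lambda(0))^{1/4}e^{-\eta_0s}+C,
$$
which gives the second claim.

The drift of $\mathbf G$ is $\frac wn\sum q_{ij}(z_iz_j^T+z_jz_i^T)$. Since $\sum z_i=0$, this is $O(n^{-\delta})$ before $\sigma_1$. The jumps of $\mathbf G$ are at most $C(|z_i|^2+|z_j|^2)/n$. By (2), its martingale part $M$, stopped at $\sigma_1$, satisfies
$$
\mathbb E\sup_{s\le t}\|M(s)\|^{5/4}\le Cn^{-1/4}\int_0^t\mathbb E[m_{5/2}(s);s<\sigma_1]\,ds\le C\Lambda(0)^{1/4}+Ctn^{-1/4}\to0 .
$$
The stopped process thus stays within $o(1)$ of $\mathbf I$, and $\mathbb P(\sigma_1\le t)\to0$. ∎

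The infinite-population equation for characteristic functions is
$$
\partial_s\varphi(\xi)=\varphi(v\xi)+\varphi(\xi)\varphi(w\xi)-2\varphi(\xi). \tag{6}
$$
Picard iteration with the integrating factor $e^{2s}$ gives a unique solution $\mathcal S_s\varphi_0$, which is again a characteristic function. The flow commutes with linear changes of variable and preserves laws on $[0,\infty)$.

The distance $e=|\varphi-\tilde\varphi|$ between two solutions obeys $\partial_se(\xi)\le e(v\xi)+e(w\xi)-e(\xi)$ in integrated form. The functions $e^{-\lambda(p)s}|\xi|^p$ satisfy this with equality. Gronwall's inequality, applied to the positive part of the difference, gives for finite sums
$$
|\varphi_0-\tilde\varphi_0|\le\sum_pA_p|\xi|^p\quad\Longrightarrow\quad|\mathcal S_s\varphi_0-\mathcal S_s\tilde\varphi_0|\le\sum_pA_pe^{-\lambda(p)s}|\xi|^p. \tag{7}
$$

**Lemma III.3.** *As $s\to\infty$, the function $\psi_s(\xi)=(\mathcal S_se^{-|\cdot|^2/2})(e^{cs}\xi)$ converges to the characteristic function of an orthogonally invariant law $\mu\ne\delta_0$ on $\mathbb R^d$. There is also an atomless law $\rho$ on $(0,\infty)$, stationary for (6), with $|\mathcal S_se^{\mathrm i\xi}-\hat\rho(\xi)|\le Ce^{-2cs}\xi^2$.*

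*Proof.* For $u\le1$, the Gaussian $\exp(-e^{-2cu}|\xi|^2/2)$ solves (6) up to an error $O(\min(1,|\xi|^4))$. The comparison behind (7) gives $|\psi_u-\psi_0|\le C|\xi|^{5/2}$. Then (7) gives $|\psi_{s+u}-\psi_s|\le Ce^{-\eta_0s}|\xi|^{5/2}$. So $\psi_s$ converges locally uniformly to a characteristic function within $C|\xi|^{5/2}$ of $\psi_0$. This proves the first claim.

Likewise $e^{\mathrm i\xi}$ solves (6) up to $O(\xi^2)$. The same argument with $p=2$ gives a stationary law $\rho\neq\delta_0$ on $[0,\infty)$, with the stated rate. Stationarity says that $\rho$ is the equal mixture of the laws of $vY$ and $Y+wY'$, for independent $Y,Y'\sim\rho$.

Suppose the largest atom of $\rho$ has mass $a>0$. Atoms of $Y+wY'$ have mass at most $a$, so $\rho\{u\}=a$ forces $\rho\{u/v\}=a$. There are finitely many such atoms, so $u=0$. Then $2a=a+a^2$, which gives $\rho=\delta_0$, a contradiction. ∎

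**Lemma III.4.** *Let $T=\sqrt{\log n}$.*

*(a) For any times $s_n\ge\ell+T$, the measure $\frac1n\sum_{i,j}q_{ij}\delta_{(z_i(s_n),z_j(s_n))}$ converges weakly to $\mu\otimes\mu$, in probability.*

*(b) The measures $\sum_iq_{ji}\delta_{y_i(s)}$ and $\sum_iq_{ij}\delta_{y_i(s)}$ converge weakly to $\rho$, in probability, uniformly over $j$ and $s\in[T,t]$.*

*Proof.* Consider a window $[s-T,s]$. Let $u_j$ denote either $y_j$ or a fixed linear image of $x_j$. For a probability vector $b$ with entries at most $2K/n$, put $\Phi^b(\xi)=\sum_jb_je^{\mathrm i\xi\cdot u_j}$. Write $\Phi$ when $b$ is uniform. By Assumption 1, the drift of $\Phi^b(\xi)$ is
$$
\Phi^b(v\xi)+\Phi^b(\xi)\Phi(w\xi)-2\Phi^b(\xi)+O(n^{-\delta}).
$$
Its jumps are $O(1/n)$ and occur at total rate $n$. By (2), its martingale part has $L^k$ norm at most $C_k\sqrt{T/n}$.

Let $(\varphi,\varphi^b)$ solve these equations without the error and martingale terms, from the same values at time $s-T$. Gronwall's inequality gives, at time $s$,
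$$
\sup_\xi\|\Phi^b(\xi)-\varphi^b(\xi)\|_{L^k}\le C_ke^{CT}n^{-\delta}\le C_kn^{-\delta/2}. \tag{8}
$$

For (a), Taylor's formula shows that the empirical characteristic function of the $z_j(s-T)$ differs from $\psi_0$ by at most
$$
\|\mathbf G-\mathbf I\||\xi|^2+C(1+m_{5/2})|\xi|^{5/2}.
$$
Apply (7) and dilate by $e^{cT}$. The first term is unchanged, and the second is multiplied by $e^{-\eta_0T}$. By (8) and Lemmas III.2 and III.3, the empirical law of the $z_j(s)$ tends to $\mu$. The characteristic function of the pair measure factors up to $O(n^{-\delta})$, which proves (a).

For (b), (3) lets us assume $V\le\log^3n$ throughout. At elapsed time $u$ in the window, (7) gives $|\varphi-\hat\rho|\le Ce^{-2cu}\xi^2\log^3n$. So $e=|\varphi^b-\hat\rho|$ obeys
$$
\partial_ue(\xi)\le e(v\xi)-e(\xi)+Ce^{-2cu}\xi^2\log^3n .
$$
Initially $e\le C|\xi|$, because $\sum b_jy_j\le2K$. Since $1-v^2>2c$, comparison gives, at the end of the window,
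$$
e\le Ce^{-wT}|\xi|+Ce^{-2cT}\xi^2\log^3n\to0 .
$$

Take $k$ large in (8). Apply a union bound over the $2n$ normalized rows and columns of $\mathbf Q$, and over a time grid of mesh $1/\log n$. With probability tending to one, each grid interval has at most $2n/\log n$ rings, and these change $\Phi^b$ by $o(1)$. This gives uniform convergence for each $\xi$. The measures have bounded means, so (b) follows. ∎

Fix $\kappa>0$ with $\rho[0,\kappa]<1/10$. Let $\sigma$ be the minimum of $\sigma_1$ and the first time after $T$ at which, for some $j$, the inequality
$$
\sum_iq_{ij}-\sum_i(q_{ij}+q_{ji})\mathbf 1\{y_i<\kappa\}\ge\tfrac45 \tag{9}
$$
fails. Then $\mathbb P(\sigma\le t)\to0$. For a quantity $F$ observed at time $s$, write $\mathbb E^\circ F=\mathbb E[F;s<\sigma]$.

## IV. Nodes Far from Consensus

Let $N_u,N'_u$ be independent Poisson processes of rates $v^3$ and $w^3$. Put $\theta_u=v^{N_u}w^{N'_u}$ and $X_u=cu+\log\theta_u$, and write $\tilde{\mathbb E}$ for their expectation. The semigroup generated by $\mathcal A$ is
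$$
P_uf(z,y)=e^{-u}\sum_{k,l\ge0}\frac{u^{k+l}}{k!\,l!}f(e^{cu}v^kw^lz,v^kw^ly)=\tilde{\mathbb E}\big[e^{-3X_u}f(e^{X_u}z,\theta_uy)\big].
$$
The second equality uses $\eta(3)=0$. Note that $P_u|z|^p=e^{-\eta(p)u}|z|^p$. By (4), for $s'<s$,
$$
\sum_if(a_i(s))=\sum_iP_{s-s'}f(a_i(s'))+n\int_0^{s-s'}\langle JP_uf\rangle_{s-u}\,du+M, \tag{10}
$$
where $M$ is the terminal value of a martingale. We use this identity stopped at $\sigma$. For $f\ge0$, it bounds $\mathbb E^\circ$ of the left side by the first two terms on the right, with $\mathbb E^\circ$ taken at the respective times.

Let $U(\cdot)=\int_0^\infty\tilde{\mathbb P}(X_u\in\cdot)\,du$. Sampling $X$ at independent Poisson times of rate one gives a nonlattice random walk with mean $\chi$ and renewal measure $\delta_0+U$. The renewal theorem [16, XI.9] therefore gives, for continuous compactly supported $h$,
$$
\sup_xU[x,x+1]<\infty,\qquad \lim_{a\to\infty}\int h(x-a)\,U(dx)=\frac1\chi\int h(x)\,dx. \tag{11}
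$$

Write $f_R(z)=f(z/R)$ and
$$
B(z,z')=\min(|z|,|z'|)\,(1+|z|+|z'|)^{9/4}.
$$
Lemma III.2 gives
$$
\mathbb E^\circ\langle B^{10/9}\rangle_s\le C\,\mathbb E^\circ\big[m_{10/9}(1+m_{5/2})\big]\le C\qquad(s\ge\ell). \tag{12}
$$

**Lemma IV.1.** *Let $f\in C^1(\mathbb R^d)$ vanish near $0$ and have compactly supported gradient. There are functions $k_R\geq0$, with $\sup_{R>0}\int_0^\infty k_R(u)\,du<\infty$, such that*
$$
R^3|\nabla P_uf_R(z)|\le k_R(u)(1+|z|)^{9/4},\qquad R^3\,\tilde{\mathbb E}\big[e^{-3X_u}|J(f_R(e^{X_u}\cdot))|\big]\le2k_R(u)B .
$$

*Proof.* The gradient of $f$ is supported in an annulus, so
$$
R^3\,\tilde{\mathbb E}\big[e^{-3X_u}|\nabla_zf_R(e^{X_u}z)|\big]\le C|z|^2\,\tilde{\mathbb P}\big(|X_u+\log(|z|/R)|\le C\big).
$$
Consider the shells $e^l\le|z|<e^{l+1}$. The right side is at most $k_R(u)(1+|z|)^{9/4}$, where
$$
k_R(u)=C\sum_{l\in\mathbb Z}e^{-|l|/4}\,\tilde{\mathbb P}(|X_u+l-\log R|\le C+1).
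$$
Its integral is bounded by (11). For the second estimate, use the identity
$$
F(a+b)-F(a)-F(b)=\int_0^1a\cdot\big(\nabla F(b+\tau a)-\nabla F(\tau a)\big)\,d\tau,
$$
valid when $F(0)=0$, with $a$ the shorter of the two vectors. ∎

**Lemma IV.2.** *Uniformly in $R>0$ and $A\ge1$:*

*(i) $\mathbb E^\circ\#\{i:|z_i(s)|>R\}\le CnR^{-3}$ for $s\ge2\ell$;*

*(ii) $\mathbb E^\circ\#\{i:|z_i(s)|>R,\ y_i(s)>A\}\le CA^{-1/10}nR^{-3}$ for $s\ge3\ell$;*

*(iii) $\mathbb E^\circ\#\{i:|z_i(s)|/y_i(s)>R\}\le CnR^{-3}+o(1)$ for $s\ge2\ell+1.3\log n$.*

*Proof.* In (i) and (ii) we may assume $R,A\le n$, since otherwise the counts vanish before $\sigma$. Choose a smooth, radially nondecreasing $f$ with $\mathbf 1\{|z|\ge1\}\le f\le\mathbf 1\{|z|>1/2\}$.

(i) Apply (10) to $f_R$ with $s'=\ell$, and multiply by $R^3/n$. The integral term is bounded by Lemma IV.1 and (12). In the bounded case the initial term is at most $Cm_3(0)\le C$. Otherwise it is at most $CR^{1/2}e^{-\eta_0\ell}\,\mathbb E^\circ m_{5/2}(s')\le C/n$.

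(ii) Apply (10) to $f_R(z)g(y)$, with $g(y)=\min(y/A,1)$ and $s'=2\ell$, and again multiply by $R^3/n$. As in (i), the initial term is at most $C/A$. Put $\Psi=f_R(e^{X_u}\cdot)$. For a pair $(i,j)$, the operator $J$ applied to $\Psi(z)g(\theta_uy)$ gives at most
$$
|J\Psi(z_i,z_j)|\,g(y_i+y_j)+\frac{\theta_u}A\big(\Psi(z_i)y_j+\Psi(z_j)y_i\big).
$$

We have $\langle g(y_i+y_j)^{10}\rangle\le2K/A$. By Lemma IV.1, (12) and Hölder's inequality, the first summand contributes at most $CA^{-1/10}$.

For the second summand, the weights have mean one, and (i) gives $\mathbb E^\circ\frac1n\sum_i\Psi(z_i)\le Ce^{3X_u}R^{-3}$. Its contribution is therefore at most
$$
\frac CA\int_0^\infty\tilde{\mathbb E}\theta_u\,du=\frac CA\int_0^\infty e^{-(v^3w+w^3v)u}\,du\le \frac CA .
$$

(iii) At time $s-u$, call $i$ *far* if $|z_i|/y_i>e^{-cu}R$, and *large* if $|z_i|>\frac12w\kappa e^{-cu}R$. These properties change only at rings.

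Suppose $j$ is far just after a push from $i$. If $\max(y_i,y_j)\ge\kappa$ before the push, then $i$ or $j$ was large. Otherwise both weights were below $\kappa$, and by convexity $i$ or $j$ was far. By (9), the number $F$ of far nodes therefore has drift at most $-\frac45F+C\,\#\{\text{large nodes}\}$.

Integrate from time $2\ell+T$. The initial contribution is at most $ne^{-\frac45(1.3\log n-T)}=o(1)$, so
$$
\mathbb E^\circ F(s)\le o(1)+C\int_0^{s-2\ell-T}e^{-4u/5}\;\mathbb E^\circ\#\big\{i:|z_i(s-u)|>\tfrac12w\kappa e^{-cu}R\big\}\,du. \tag{13}
$$
Now use (i) and $3c\le\frac34<\frac45$. ∎

The next lemma identifies the tail exactly, and shows that it is isotropic.

**Lemma IV.3.** *There is $b_0=b_0(w,d)>0$ such that the following holds for $\nu(dz)=b_0|z|^{-d-3}dz$. Let $f\in C_c^1(\mathbb R^d\setminus\{0\})$, let $R\to\infty$ with $R=O(n^{1/3})$, and let $s\ge2\ell+\alpha\log n$ for a fixed $\alpha>\alpha_*$. Then*
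$$
\mathbb E^\circ\Big|\sum_if_R(z_i(s))-nR^{-3}\nu(f)\Big|\le o(nR^{-3})+C(nR^{-3})^{4/5}.
$$

*Proof.* Use (10) with $s'=2\ell+T$. Put $D=s-s'$ and $F_u=R^3P_uf_R$. We treat the three terms in turn.

*Initial term.* For $p\in(2,3)$,
$$
|F_u(z)|\le CR^{3-p}e^{-\eta(p)u}|z|^p. \tag{14}
$$
As $p\uparrow3$ we have $\eta(p)/(3-p)\to\chi$, and $\alpha\chi>1/3$. So we can fix $p$ with $R^{3-p}e^{-\eta(p)D}\to0$. Lemma IV.2(i) gives $\mathbb E^\circ m_p(s')\le C$. The initial term is thus $o(nR^{-3})$ in mean.

*Martingale term.* Let $\omega(z)=\min(|z|^{9/4},|z|^{5/2})$. Then $|P_uf_R|\le Ce^{-\eta_1u}\omega(\cdot/R)$ for some $\eta_1>0$. Since $\frac94\cdot\frac54<3<\frac52\cdot\frac54$, Lemma IV.2(i) gives
$$
\mathbb E^\circ\sum_i\omega(z_i/R)^{5/4}\le CnR^{-3}.
$$
A jump at time $s-u$ is at most $Ce^{-\eta_1u}(\omega(z_i/R)+\omega(z_j/R))$. By (2), the stopped martingale satisfies $\mathbb E|M|^{5/4}\le CnR^{-3}$.

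*Integral term.* Let $\Delta(s)$ be the supremum of $|\langle JF\rangle_s-\mu^{\otimes2}(JF)|$ over all $C^1$ functions with $F(0)=0$ and $|\nabla F|\le(1+|z|)^{9/4}$. The functions $JF$ are locally equicontinuous and bounded by $2B$. By (12), Lemma III.4(a) and Fatou's lemma, $\mu^{\otimes2}(B^{10/9})<\infty$. Truncating and using Lemma III.4(a), we get $\mathbb E^\circ\Delta\to0$ uniformly on $[s',s]$.

By Lemma IV.1, the integral term is therefore $nR^{-3}(\mu^{\otimes2}(Jg_n)+o(1))$ in mean, where $g_n=\int_0^DF_u\,du$. By (14) and (11),
$$
g_n(z)\to g(z):=\frac1\chi\int_0^\infty f(rz)\,r^{-4}\,dr .
$$
Since $|Jg_n|\le CB$, dominated convergence gives $\mu^{\otimes2}(Jg_n)\to\mu^{\otimes2}(Jg)$.

The function $g$ is homogeneous of degree $3$. Averaging over the orthogonal group gives $\mu^{\otimes2}(Jg)=\bar g\,\mu^{\otimes2}(J|\cdot|^3)$, where $\bar g$ is the mean of $g$ on the unit sphere. This mean is a fixed positive multiple of $\int f(z)|z|^{-d-3}dz$.

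Finally, $\mu^{\otimes2}(J|\cdot|^3)>0$. Indeed $\mu$ is symmetric, $\mu\ne\delta_0$, and for $a,b\ne0$,
$$
\tfrac12\big(|a+b|^3+|a-b|^3\big)\ge(|a|^2+|b|^2)^{3/2}>|a|^3+|b|^3 .
$$
∎

## V. Limit Shape of the Convex Hull

A node with a very large numerator passes fractions of it to typical nodes. Their ratios then lie near a common ray, and only the outermost of them can be extreme. The following process describes this.

**Definition 6** (Cluster Process). Start with one particle $(\theta,y)=(1,y_0)$. At rate one, each particle splits into $(v\theta,vy)$ and $(w\theta,wy+Y)$. Also at rate one, it changes to $(\theta,y+wY)$. Each $Y$ is a fresh sample from $\rho$. The *height* of a particle is $y/\theta-y_0$. Let $H_S$ be the least height at time $S$, and put $M_S=e^{cS}/(1+H_S)$.

**Lemma V.1.** *The heights are nonnegative, do not depend on $y_0$, and are almost surely distinct. Moreover, $\gamma_S:=\mathbb EM_S^3$ is bounded. As $S\to\infty$,*
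$$
\mathbb EM_S^{12/5}\to0,\qquad e^{3cS}\,\mathbb P(H_S\le A)\to0\quad\text{for each fixed }A.
$$

*Proof.* A split keeps the old height and creates a new one that is larger by $Y/(w\theta)$. The other transition increases a height by $wY/\theta$. Since $\rho$ is atomless, the first sentence follows.

Take $y_0=1$ and let $W=\sum(\theta/y)^p$, summed over particles. Separating the cases $Y<\kappa$ and $Y\ge\kappa$ shows that $W$ has drift at most
$$
-(1-2\rho[0,\kappa])W+2(w\kappa)^{-p}\sum\theta^p .
$$
Also $\mathbb E\sum\theta^p=e^{-\lambda(p)S}$ at time $S$. Whenever $\lambda(p)<4/5$, it follows that
$$
\mathbb E(1+H_S)^{-p}\le\mathbb EW\le C_pe^{-\lambda(p)S}.
$$
Apply this with $p=3$, with $p=12/5$, and with $p$ slightly above $3$. ∎

Fix a sequence $S\to\infty$ along which $\gamma_S$ tends to a limit $\gamma$, and put $\beta=(\gamma b_0)^{1/3}$. This number depends only on $w$ and $d$.

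**Proposition V.1.** *Start from prepared states, and let $3\ell+\alpha\log n\le t=O(\log n)$ with $\alpha>\alpha_*$. Then $\beta>0$, and $\mathcal K_n(t)$ converges in law to $\beta\mathcal P_d$, jointly with its combinatorial type.*

*Proof.* Put $R=n^{1/3}$, $\zeta_i=z_i/(Ry_i)$ and $\Xi_n=\sum_i\delta_{\zeta_i(t)}$. The Cholesky factor of $\mathbf G(t)$ is $e^{ct}\mathbf L(0)^{-1}\mathbf L(t)$, and it tends to $\mathbf I$. It therefore suffices to treat $co(\Xi_n)$. By Lemma IV.2(iii), the $\Xi_n$ are tight in $\mathcal N$. Let $\Xi$ be a subsequential limit.

*Step 1: reduction to the tops of clusters.* Fix $S$, and let $z_i,y_i,\zeta_i$ refer to time $t-S$. Let $[\theta_{ki}]$ be the product of the update matrices over $[t-S,t]$. Then
$$
\zeta_k(t)=e^{cS}\sum_i\frac{\theta_{ki}y_i}{y_k(t)}\,\zeta_i,\qquad \sum_i\frac{\theta_{ki}y_i}{y_k(t)}=1. \tag{15}
$$
Call $i$ a *founder* if $|\zeta_i|>\varepsilon$. The number of founders is tight. By (15), all other nodes together contribute at most $e^{cS}\varepsilon$ to any $\zeta_k(t)$.

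Follow the nodes that hold a positive fraction of some founder's numerator. Each pushes at rate $1$ and receives at rate $1+o(1)$, so the number of rings involving them is tight. With probability tending to one, no ring joins two followed nodes. By Lemma III.4(b), the weight of each new partner has conditional law tending to $\rho$.

Proceeding ring by ring, we can therefore couple the followed nodes with independent cluster processes, one for each founder. Their heights are independent of the state at $t-S$. With probability tending to one, the genealogies agree and the samples $Y$ agree up to $o(1)$. In particular, zero heights agree exactly, and positive heights agree up to factors $1+o(1)$.

By (15), a node of height $h$ in the cluster of $i$ is within $e^{cS}\varepsilon+o(1)$ of $e^{cS}z_i/(R(y_i+h))$. Attach independent clusters to the non-founders too, let $H^{(i)}$ be the least height in cluster $i$, and put
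$$
\xi_i=\frac{e^{cS}z_i}{R\,(y_i+H^{(i)})},\qquad\Theta_{n,S}=\sum_i\delta_{\xi_i}.
$$
These configurations are tight, since $|\xi_i|\le e^{cS}|\zeta_i|$.

The founders' weights are also tight. Indeed, a founder with $y_i>A$ has $|z_i|>\varepsilon AR$, and Lemma IV.2(i) applies. Since heights are distinct, the factors $(y_i+H^{(i)})/(y_i+h)$ of the other members of a founder's cluster stay bounded away from $1$ in probability.

Let $\varepsilon\to0$ sufficiently slowly, and pass to a joint subsequential limit $(\Xi,\Theta_S)$. We obtain $\Theta_S\le\Xi$. Moreover, every atom of $\Xi-\Theta_S$ lies on an open segment from $0$ to an atom of $\Theta_S$. Hence
$$
co(\Xi)=co(\Theta_S),\quad\text{and $\Xi$ is nondegenerate whenever $\Theta_S$ is.} \tag{16}
$$

*Step 2: the founders' weights can be ignored.* Put $M^{(i)}=e^{cS}/(1+H^{(i)})$ and $\xi_i'=M^{(i)}z_i/R$. Let $f\ge0$ belong to $C^1_c(\mathbb R^d\setminus\{0\})$, and let $A\ge2$. Consider the indices for which $\xi_i$ or $\xi_i'$ lies in the support of $f$. They fall into three classes.

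- Those with $H^{(i)}\le A^2$ have mean number at most $Ce^{3cS}\mathbb P(H_S\le A^2)+o(1)$, by Lemma IV.2(i) and (iii).
- Those with $H^{(i)}>A^2$ and $y_i>A$ satisfy $|\xi_i|\le|\xi_i'|$. Their mean number is at most $CA^{-1/10}\gamma_S$, by (ii).
- The rest satisfy $|\xi_i-\xi_i'|\le|\xi_i'|/A$, so $|f(\xi_i)-f(\xi_i')|\le C/A$. Their mean number is at most $C\gamma_S$, by (i).

Use Lemma V.1, and let $A\to\infty$ last. This gives
$$
\lim_{S\to\infty}\limsup_n\mathbb E^\circ\sum_i|f(\xi_i)-f(\xi_i')|=0. \tag{17}
$$

*Step 3: the tops are asymptotically Poisson.* Let $\phi=1-e^{-f}$. Given the state at $t-S$, the mean of $\exp(-\sum_if(\xi_i'))$ is $\prod_i(1-u_i)$, where $u_i$ is the mean of $\phi(M_Sz_i/R)$ over $M_S$.

For each value of $M_S$, apply Lemma IV.3 at the scale $R/M_S$. Lemma IV.2(i) supplies the dominating function $CM_S^3$. We obtain
$$
\limsup_n\mathbb E^\circ\Big|\sum_iu_i-\gamma_S\nu(\phi)\Big|\le C\,\mathbb EM_S^{12/5},
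$$
and the right side tends to $0$ as $S\to\infty$.

Next, $\max_i|z_i|/R$ is tight uniformly in $S$, while $M_S\to0$ in probability. So $\max_iu_i\to0$ in probability as $n\to\infty$ and then $S\to\infty$. Together with (17), this gives, along our sequence of $S$,
$$
\mathbb Ee^{-\Theta_S(f)}\to\exp\big(-\gamma\,\nu(1-e^{-f})\big).
$$
The $\Theta_S$ are tight because $\Theta_S\le\Xi$. They therefore converge to a Poisson process of intensity $\gamma\nu$. By (16), $co(\Xi)$ has the law of $\beta\mathcal P_d$.

*Step 4: positivity and combinatorial type.* Apply Lemma IV.3 at time $t$ and scale $R/M$, where $M$ is a constant. Some node has $|z_i(t)|>R/M$, except with probability $CM^{-3/5}+o(1)$. By Lemma IV.2(ii), all such nodes have $y_i(t)\le A$, except with probability $CM^3A^{-1/10}+o(1)$. Choosing first $M$ and then $A$ large shows that $\mathbb P(\Xi\ne0)>0$. Hence $\beta>0$.

The limiting Poisson process is almost surely nondegenerate, and nondegeneracy is an open condition. So $\mathbb P(\Theta_S\text{ is nondegenerate})\to1$. By (16), $\Xi$ is almost surely nondegenerate. The combinatorial type is then continuous at $\Xi$, which completes the proof. ∎

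We now return to arbitrary data and arbitrarily late times.

**Theorem V.1.** *Fix $d\ge2$ and $w\in(0,1)$, and put $C_0=6/\eta_0+\alpha_*+2$. Take any networks and data satisfying Assumptions 1 and 2, and any deterministic times $t_n\ge C_0\log n$. Then*
$$
\mathcal K_n(t_n)\ \Longrightarrow\ \beta\,\mathcal P_d
$$
*in the Hausdorff metric, jointly with the combinatorial type. In particular, the number of extreme points of $\{r_i(t_n)\}$ converges in law to the number of vertices of $\mathcal P_d$. This limit has mean*
$$
\frac{45\pi^2}{64}\approx6.94\quad(d=2),\qquad\qquad 2+\frac{48\pi^2}{35}\approx15.54\quad(d=3).
$$

*Proof.* Let $t_0=t_n-C_0\log n$. By Lemma III.1 and the Markov property, the time needed to reach $\Lambda\le\varepsilon$ has a geometric tail, uniformly over states and large $n$. So there are $\varepsilon_n\to0$ for which the first time $\tau\ge t_0$ with $\Lambda\le\varepsilon_n$ satisfies $\mathbb P(\tau\le t_0+\log n)\to1$. By (3), also $V(\tau)\le\log^2n$ with probability tending to one.

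On these events the state at $\tau$ is prepared, and
$$
3\ell+(\alpha_*+1)\log n\le t_n-\tau\le C_0\log n .
$$
Proposition V.1 holds along every sequence of such states and times, and hence uniformly over them. The strong Markov property at $\tau$ gives the convergence.

Formula (1) equals $45\pi^2/64$ for $d=2$ and $96\pi^2/35$ for $d=3$. A simplicial $3$-polytope with $F$ facets has $2+F/2$ vertices. ∎

The constant $C_0$ is crude. The next theorem gives the exact constant for data such as independent uniform samples from a square or a sphere.

**Theorem V.2.** *Under Assumptions 1 and 2, suppose that $\max_i|\mathbf L(0)^{-1}x_i(0)|$ is bounded in $n$, and that $t_n/\log n\to\alpha\in(0,\infty)$.*

*(a) If $\alpha>\alpha_*$, the conclusions of Theorem V.1 hold.*

*(b) If $\alpha<\alpha_*$, then $\mathcal K_n(t_n)\to\{0\}$ in probability.*

*For $w=1/2$, we have $\alpha_*=\frac4{3(1-\log2)}$.*

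*Proof.* The initial states are bounded, so $\ell=0$. Part (a) is then Proposition V.1.

For (b), write $t=t_n$. By Lemma III.2, it suffices to show that $\max_i|z_i(t)|/y_i(t)=o(n^{1/3})$ in probability. If $t\le1.3\log n$, the convex decreasing property bounds this maximum by $Ce^{ct}\le Cn^{0.325}$.

Otherwise, take $p\in(3,3.2)$, so that $\eta(p)<0$ and $pc<4/5$. By (5) and Lemma III.2, $\mathbb E^\circ m_p(s)\le Ce^{-\eta(p)t}$ for $s\le t$. Use Markov's inequality in (13), with $R=\varepsilon n^{1/3}$. This gives
$$
\mathbb E^\circ\#\{i:|z_i(t)|/y_i(t)>\varepsilon n^{1/3}\}\le o(1)+C\varepsilon^{-p}\,n^{1-p/3-\alpha\eta(p)+o(1)}.
$$
Since $\alpha\chi<1/3$, the exponent is negative for $p$ close to $3$. ∎

**Remark 1.** A waiting time of order $\log n$ is also needed for the number of extreme points to become bounded. Suppose the data are distinct and in convex position. A node that has received nothing keeps its ratio, and so remains extreme. At time $\alpha\log n$ with $\alpha<1$, there are $n^{1-\alpha+o(1)}$ such nodes with high probability.

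## VI. Application to the Peer to Peer Convex Hull Algorithm

The algorithm of [1] transmits the extreme points of subsets of the agents. A subset can have more extreme points than the whole set, so a separate estimate is needed.

**Theorem VI.1.** *Assume the hypotheses of Theorem V.1 or of Theorem V.2(a). Let $I_n$ be a uniformly random set of nodes of any prescribed size $k_n\le n$, independent of the consensus iteration. Then the sequence $\#\mathscr E\{r_i(t_n):i\in I_n\}$ is tight.*

*Proof.* As in Theorem V.1, it suffices to work in the setting of Proposition V.1. Passing to subsequences, we may assume $k_n\to\infty$.

Choose $d+1$ small balls outside the unit ball, such that any selection of one point from each has a hull containing the unit ball. Let $R=\varepsilon k_n^{1/3}$, so that $nR^{-3}\ge\varepsilon^{-3}$.

Apply Lemma IV.3 to a bump function on each ball. For a constant $a>0$, each ball contains at least $2anR^{-3}$ of the points $z_i/R$, except with probability $C\varepsilon^{3/5}+o(1)$. By Lemma IV.2(ii), at least $anR^{-3}$ of the points in each ball have $y_i\le A$, except with further probability $CA^{-1/10}$. The set $I_n$ misses a given set of this size with probability at most $\exp(-a\varepsilon^{-3})$.

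Suppose $I_n$ meets all $d+1$ of these sets. The corresponding $z_i$ have a positive linear dependence, so the hull of $\{z_i/y_i:i\in I_n\}$ contains $0$. It then contains the corresponding points $z_i/A$, and hence the ball of radius $R/A$. Every extreme point therefore has norm at least $R/A$.

By Lemma IV.2(iii), the mean number of such points with index in $I_n$, on the event $t<\sigma$, is at most $CA^3\varepsilon^{-3}+o(1)$. Choose $\varepsilon$ small and $A$ large, and apply Markov's inequality. ∎

**Corollary VI.1.** *On the complete graph, under the same hypotheses, run the hull algorithm on the values $r_i(t_n)$ by gossip. That is, at each later ring of $(i,j)$, node $j$ merges the list of $i$ into its own and keeps the extreme points. Then the length of the list held by a uniformly chosen node at a prescribed time is bounded in probability, uniformly in $n$ and in that time.*

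*Proof.* As in [1], the identity $\mathscr E(\mathscr E(U)\cup\mathscr E(U'))=\mathscr E(U\cup U')$ shows that a node's list consists of the extreme points among the nodes it has heard from, directly or indirectly, itself included. This set of nodes is independent of the state at $t_n$. By symmetry it is uniformly distributed given its size. Theorem VI.1 holds for every sequence of sizes, and hence uniformly over sizes. ∎

## VII. Conclusion

On dense quasirandom networks and in fixed dimension, randomized ratio consensus erases the shape of its data in logarithmic time. The hull becomes, up to an affine map, a Poisson polytope whose law does not depend on the data, the network or the fraction pushed. The worst case noted in [1], in which every agent is extreme, therefore does not persist under this iteration.

Our limits are limits in law. We have not proved that the expected number of extreme points at finite $n$ converges, and Corollary VI.1 concerns a typical message rather than the longest one. Sparse networks, and dimensions that grow with $n$, remain open.
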